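# The spectral bias prediction for Kernel Ridge Regression is exponentially accurate in the dimension of the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica method gives a closed formula for the test error of Kernel Ridge Regression. The formula is observed to be precise, but its proofs need concentration properties that fail when one interpolates data of fixed dimension. We determine its error in that regime. We take a Laplace or Matérn kernel on any compact manifold of dimension $d$ without boundary, and send the size of the training set to infinity at fixed $d$. For large $d$ we prove that (i) for uniform data the formula holds for every square-integrable target, with or without noise and down to zero ridge, with relative error at most $(1+o(1))\Delta_d$, where $\Delta_d$ is an explicit multiple of $d^{-5/2}(3/4)^{d/2}$; (ii) at zero ridge every smooth noiseless target attains this error; (iii) a non-uniform density adds an error of order $1/d$, which disappears if the effective ridge is allowed to depend on position.

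## 1 Introduction and Motivations

Kernel Ridge Regression (KRR) learns a function $f^*$ from $P$ independent points $x_i$ with density $p$. For a kernel $K$ and a ridge $\lambda$, the predictor $f_P$ minimizes

$$\sum_{i=1}^P|f^*(x_i)-f(x_i)|^2+\lambda\|f\|_K^2 .$$

At $\lambda=0$ it is the interpolant of minimal norm. We study the mean test error

$$\varepsilon_t=\mathbb E\int (f^*-f_P)^2\,p\,dx .$$

**Spectral bias:** Let $\lambda_\rho$ be the eigenvalues of $K$ in $L^2(p)$, let $f_\rho$ be the coefficients of the target in the eigenbasis, and let $\sigma_0^2$ be the variance of the label noise, if any. Define the effective ridge $\kappa_B>0$ and the number $\gamma_B$ by

$$\kappa_B=\lambda+\sum_\rho\Big(\frac1{\lambda_\rho}+\frac P{\kappa_B}\Big)^{-1},\qquad \gamma_B=\frac1P\sum_\rho\Big(\frac{P\lambda_\rho}{P\lambda_\rho+\kappa_B}\Big)^2 .$$

Treating the eigenfunctions as Gaussian leads to the prediction [BCP20, J+20]

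$$\varepsilon_B=\frac1{1-\gamma_B}\Big(\sum_\rho\frac{\kappa_B^2\,f_\rho^2}{(P\lambda_\rho+\kappa_B)^2}+\sigma_0^2\Big).\tag{1}$$

Tomasini, Sclocchi and Wyart [TSW22] asked why (1) describes real data, for which the Gaussian assumption is false. In a one-dimensional model with a vanishing density, they showed that it gives the wrong exponent at small ridge. Their scaling arguments indicate that the exponent becomes correct as $d\to\infty$.

Formula (1) has since been proved for concentrated features [CM22], and for kernels whose high-frequency part acts on the sample as a multiple of the identity [MS24]. This covers regimes in which $d$ diverges and $P$ is polynomial in $d$ [X+22, RWL26]. It does not cover interpolation with $P\to\infty$ at fixed $d$, where the predictor depends on the nearest training points and does not self-average. In that regime there are lower bounds on the noise error [RZ19, Buc22], and upper bounds that lose a power of $P$ [BS24]. We know of no result there on the precision of (1).

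### 1.1 This Paper

We let $P\to\infty$ first, and study the error of the prediction as a function of $d$.

- In Section 2 we define the model and a local version of (1).
- In Section 3 we state the main theorem. It gives the worst relative error of the local prediction over all targets, with its exponential rate, polynomial prefactor and constant.
- In Section 4 we deduce the error of (1) itself, and describe the cross-over in the ridge.

The proofs are in the appendices.

## 2 Our models

**Data and kernel.** Let $M\subset\mathbb R^D$ be a smooth, compact, connected manifold of dimension $d$ without boundary, and let $p$ be a smooth positive density on $M$. The kernel is a Matérn kernel: its Fourier transform on $\mathbb R^D$ is a positive multiple of $(\sigma^{-2}+|\xi|^2)^{-(D+\theta)/2}$, with $\theta>0$ fixed. The Laplace kernel has $\theta=1$.

Put $m=d+\theta$. The restriction of $K$ to a $d$-plane has Fourier transform asymptotic to $k_0|\xi|^{-m}$, which defines $k_0$. We use the characters $e^{2\pi i\xi\cdot x}$.

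The target is any nonzero $f^*\in L^2$. To include label noise, $f^*$ may also depend on an independent random mark attached to each point. Integrals over $M$ then include the average over the mark.

The ridge is

$$\lambda=\ell\,P^{-\theta/d},\qquad \ell\ge0\ \text{fixed}.$$

This includes $\lambda=0$. For $\theta=1$ it is the cross-over scale that [TSW22] predicts for a positive density.

**Local prediction.** Define $\kappa(x)>0$ and $t(x)\in(0,1]$ by

$$\kappa(x)=\lambda+\int_{\mathbb R^d}\frac{d\xi}{|\xi|^m/k_0+Pp(x)/\kappa(x)},\qquad t(x)=1-\frac{\lambda}{\kappa(x)}.\tag{2}$$

The integral is a constant times $(\kappa/Pp)^{\theta/m}$. So the solution is unique, and $\kappa=P^{-\theta/d}\kappa_1$, where $\kappa_1$ and $t$ are smooth and independent of $P$. Set

$$\bar f=\arg\min_f\Big\{P\int\frac{(f^*-f)^2}{\kappa}\,p\,dx+\|f\|_K^2\Big\},\qquad \varepsilon_L=\int\frac{(f^*-\bar f)^2}{1-t\theta/m}\,p\,dx .\tag{3}$$

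The idea of a position-dependent effective ridge goes back to the variational replica calculation of Malzahn and Opper [MO01]. It also appears in [HJMR24]. For uniform data, $\varepsilon_L$ is equivalent to $\varepsilon_B$ (Corollary 4.1).

## 3 Test Error analysis

Let

$$\Delta_d=\frac{64\pi^3}{9\sqrt{2\pi}}\;\theta^2\,d^{-5/2}\Big(\frac34\Big)^{d/2}.$$

**Theorem 3.1 (Test error).** *There are $d_0$ and a sequence $o_d\to0$, depending only on $\theta$, such that the following holds for $d\ge d_0$ and every model of Section 2.*

*(i) Uniformly in the target,*

$$\limsup_{P\to\infty}\ \sup_{f^*}\Big|\frac{\varepsilon_t}{\varepsilon_L}-1\Big|\le\big(\max_Mt^2+o_d\big)\Delta_d .$$

*(ii) For every fixed smooth noiseless target,*

$$\liminf_{P\to\infty}\Big(\frac{\varepsilon_t}{\varepsilon_L}-1\Big)\ge\big(\min_Mt^2-o_d\big)\Delta_d .$$

At $\lambda=0$ we have $t\equiv1$, so the two bounds match. The targets in (i) may be discontinuous, as in classification, and may depend on $P$.

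The origin of $\Delta_d$ can be seen heuristically. Let $c$ be the posterior covariance of problem (3), divided by $\sqrt{\kappa(x)\kappa(y)}$. In units where the training points have density one, $c$ is locally a convolution kernel with Fourier transform

$$\Phi(\xi)=\frac1{1+|\xi/\varrho|^m},\qquad \text{where }\varrho\text{ is fixed by }\int\Phi=t .\tag{4}$$

Expand $f^*-f_P$ in the fluctuations of the empirical measure, with $c$ as propagator. The non-crossing pairings of training points add up to $\varepsilon_L$. The first crossing pairings give the relative correction

$$Q=2\int c^3+3\int(c*c)\,c^2=2(\Phi*\Phi*\Phi)(0)+3(\Phi^2*\Phi*\Phi)(0).\tag{5}$$

These integrals count triples of frequencies with zero sum. The dominant triples lie near the sphere $|\xi|=\varrho$, so they form equilateral triangles. Two random directions make the required angle with probability roughly $\sin(\pi/3)^d=(3/4)^{d/2}$.

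The proof avoids this expansion, and has three parts.

1. For a general kernel, we derive the first correction from exact leave-one-out identities (Appendix B). The remainder is controlled by an $L^4$ inequality, up to powers of the logarithm of the sample size.
2. Beckner's sharp Hausdorff–Young inequality shows that the constant in this $L^4$ inequality is exponentially small in $d$ (Appendix C).
3. A repeated bisection of the manifold removes the logarithms, which allows $P\to\infty$ (Appendix D).

## 4 Role of the density and of the ridge

The non-uniformity of the data enters through

$$\varpi=\frac\theta d\,\log\frac{\max p}{\min p}.$$

**Corollary 4.1 (Spectral bias).** *Let $d\ge d_0$.*

*(i) If $p$ is constant, then $\varepsilon_B/\varepsilon_L\to1$ uniformly in $f^*$. Hence Theorem 3.1 holds with $\varepsilon_B$ in place of $\varepsilon_L$.*

*(ii) If $\varpi\le1/2$, then*

$$\limsup_{P\to\infty}\ \sup_{f^*}|\varepsilon_t/\varepsilon_B-1|\le C(\varpi+\Delta_d).$$

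*At $\lambda=0$, some smooth target has $\liminf|\varepsilon_t/\varepsilon_B-1|\ge(\varpi+\Delta_d)/C$. The constant $C$ depends only on $\theta$.*

So (1) makes two errors of very different size. Using a single effective ridge costs $\varpi$. All other non-Gaussian effects together cost $\Delta_d$.

**Cross-over.** The function $t$ equals $1$ at $\ell=0$ and decays as $\ell^{-d/m}$. For uniform data and a smooth target, the relative error is $t^2\Delta_d$ up to $o_d\Delta_d$. This gives the profile of the cross-over at $\lambda\sim P^{-\theta/d}$.

**Noise.** For a fixed noisy target and $\lambda=0$, we have $\varepsilon_L\to(1+\theta/d)\sigma_0^2$. This is the value for tempered overfitting that [M+22] derived from (1). By Theorem 3.1 it is correct up to an error exponentially small in $d$.

## 5 Conclusion

For Laplace and Matérn kernels, the replica prediction is not exact at any large fixed dimension. For uniform data, or with a local effective ridge, its error decays exponentially with the intrinsic dimension, for every target. The reason is a Fourier inequality, and no Gaussian property of the eigenfunctions is needed.

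The theorem has two limitations. We have not estimated $d_0$, so it gives no numerical guarantee at a specified dimension. It also assumes a positive density, so it does not cover the models of [TSW22] in which $p$ vanishes on the decision boundary.

## A Tools for Poisson samples

We first work with a Poisson training set $X$ of finite intensity $\nu$, and return to a fixed sample size in Appendix D. In Appendices A and B, all spatial integrals are with respect to $\nu$.

For a functional $F$ of $X$, let $F^{+z}$ be its value after adding the point $z$, and let $D_zF=F^{+z}-F$. We use three standard identities [LP17, Las16].

- **Mecke formula.** $\mathbb E\sum_{x\in X}F_x(X\setminus x)=\int\mathbb E F_z\,dz$.
- **Covariance formula.** If $F_1,F_2,DF_1,DF_2$ are square integrable, then
$$\operatorname{Cov}(F_1,F_2)=\int_0^1\mathbb E\int D_zF_1(X)\,D_zF_2(X')\,dz\,ds .$$
Here $X'$ keeps each point of $X$ with probability $s$ and adds an independent Poisson process of intensity $(1-s)\nu$. It has the law of $X$. This implies the Poincaré inequality $\operatorname{Var}F\le\mathbb E\int(D_zF)^2dz$.
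- **Skorokhod isometry.** If $F_z$ and $D_xF_z$ are square integrable, then $\sum_{x\in X}F_x(X\setminus x)-\int F_z\,dz$ is centered, with second moment
$$\mathbb E\int F_z^2\,dz+\mathbb E\iint D_xF_z\,D_zF_x\,dx\,dz .$$

For a random operator write $|Y|_q=(\mathbb E\operatorname{Tr}(Y^*Y)^{q/2})^{1/q}$.

**Lemma A.1.** *Let $Y$ be an operator-valued functional whose Hilbert–Schmidt norm is bounded by a polynomial in the number of points. For $q\ge2$,*

$$|Y-\mathbb EY|_q\le Cq\max\Big\{\Big|\Big(\int (D_zY)^*D_zY\Big)^{1/2}\Big|_q,\ \Big|\Big(\int D_zY(D_zY)^*\Big)^{1/2}\Big|_q,\ \Big(\int|D_zY|_q^q\Big)^{1/q}\Big\}.$$

*Proof.* For martingale differences $d_k$, the noncommutative Burkholder inequality [JX03], with the constant from [Ran07], bounds $|\sum d_k|_q$ by

$$Cq\max\Big\{\big|\big(\textstyle\sum\mathbb E_{k-1}d_k^*d_k\big)^{1/2}\big|_q,\ \big|\big(\sum\mathbb E_{k-1}d_kd_k^*\big)^{1/2}\big|_q,\ \big(\sum|d_k|_q^q\big)^{1/q}\Big\}.$$

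Replace $X$ by $j$ independent slots, each holding a point with sub-probability law $\nu/j$ and otherwise empty. Let $Y_k$ be $Y$ with slot $k$ emptied. The Doob differences are $d_k=(\mathbb E_k-\mathbb E_{k-1})(Y-Y_k)$. Hence

$$\mathbb E_{k-1}d_k^*d_k\preceq\frac1j\,\mathbb E_{k-1}\int(D_zY_k)^*D_zY_k,\qquad |d_k|_q^q\le\frac{2^q}j\int|D_zY_k|_q^q,$$

and similarly for $d_kd_k^*$. Use the triangle inequality for $|\cdot|_{q/2}$ and the contractivity of conditional expectation. Then let $j\to\infty$, by dominated convergence. ∎

## B The first correction for a general kernel

### B.1 Setting

Let $(\Omega,\nu)$ be a finite non-atomic measure space, and let $\eta:\Omega\to[0,1]$. Let $c$ be a positive semidefinite kernel with $c(x,x)\le a\le2$ and separable reproducing space $H$. Write $c_x=c(\cdot,x)$.

We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ in $H$, and $(\cdot,\cdot)$ and $\|\cdot\|_2$ in $L^2(\nu)$. Powers and products of kernels are pointwise, and $\|c^3\|$ is the norm of the integral operator $c^3$ on $L^2$. Set

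$$c\varphi=\int c_z\varphi(z)\,dz,\qquad c_2(x,z)=(c_x,c_z),\qquad\gamma(x)=c_2(x,x),\qquad\bar\gamma=\sup\gamma .$$

The hypotheses involve parameters $A\ge2$ and $0<\beta\le1$.

**(H1)** For $0<\tau\le1$, $x\in\Omega$ and $h\in H$: $\ h(x)^2\le2\tau^{-3/4}\big(\|h\|^2-(1-\tau)\|h\|_2^2\big)$.

**(H2)** There is a symmetric function $V$, with values in $\{0\}\cup[1,\infty]$ and $\sup_x\int V(x,z)^8dz\le A\beta^2$, such that for all finite families of points $x_i$ and reals $y_i$,

$$\Big\|\sum_iy_ic_{x_i}\Big\|^2+\sum_i\eta(x_i)y_i^2\ge\sum_i\frac{y_i^2}{A\max(1,\max_{j\ne i}V(x_i,x_j))}.$$

**(H3)** $|\eta(x)+c(x,x)-1|\le\beta$ and $\bar\gamma\le1/2$.

**(H4)** For $\|h\|\le1$: $\ \int h^4\le A\beta$ and $\iint h(x)^2c(x,z)^2h(z)^2\le A\beta^{3/2}$.

By (H1), $\|h\|_2\le\|h\|$, and by duality $\|c\varphi\|\le\|\varphi\|_2$.

Fix $B\subset\Omega$, and let the $x_i$ be the points of $X$ in $B$. The operator $\Sigma=\int_Bc_z\otimes c_z\,dz$ on $H$ is compact. Letting $\tau\to0$ in (H1) shows that $\|\Sigma\|<1$.

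For $b\in L^2$, define the *residual* $r=r_B[b]$ and the coefficients $\alpha_i$ by

$$r=b+\int_Bc_z\,r(z)\,dz-\sum_i\alpha_ic_{x_i},\qquad r(x_i)=\eta(x_i)\alpha_i .\tag{6}$$

This is KRR in which the sample outside $B$ is replaced by its predicted average effect. Eliminating $r$ gives a linear system with matrix $\langle c_{x_i},(I-\Sigma)^{-1}c_{x_j}\rangle+\eta(x_i)\delta_{ij}$. By (H2), it is almost surely positive definite.

For $b\in H$ we have $r=Gb$, where

$$G=\Big(I-\Sigma+\sum_ic_{x_i}\otimes c_{x_i}/\eta(x_i)\Big)^{-1},$$

understood as a limit where $\eta=0$. Put

$$g_z=Gc_z,\qquad g(x,z)=g_z(x),\qquad u(z)=\eta(z)+g(z,z),\qquad\hat g_z=\frac{g_z}{\sqrt{u(z)}},\qquad\alpha=\frac ru .$$

Note that $\|\hat g_z\|^2\le\|G\|$. Substitution in (6) gives, for $z\in B$,

$$D_zr=-\alpha(z)g_z,\qquad D_zG=-\hat g_z\otimes\hat g_z .\tag{7}$$

The coefficient of the added point is $\alpha(z)$. So $\alpha_i$ is $\alpha(x_i)$ computed without $x_i$.

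Finally, let $W(y)=\max(1,\max_iV(y,x_i))$ and $N(y)=\sum_iV(y,x_i)^8$. The number $u(y)$ is the Schur complement at $y$ of the above matrix for $X\cup\{y\}$. Hence (H2) gives

$$1/u\le AW,\qquad W^8\le1+N.\tag{8}$$

**Conventions.** Let $n=2+a\nu(B)$ and $\Lambda=A+\log n$. In this appendix, $\lesssim$ and $O(\cdot)$ hide a factor $\Lambda^C$, with $C$ absolute.

A random variable $Z\ge0$ is *tame* if $Z$ and every $Z^{+z}$ have $L^q$ norm at most $(\Lambda q)^C$ for all $q\ge1$. Sums and products of tame variables are tame. We write $Y\prec v$ if $|Y|\le Zv$ for a tame $Z$ that does not depend on the free points or functions in the formula.

Lemma A.1, used with $q\ge\log n$, shows that for deterministic $v$,

$$\|D_zY\|^2,\ \ \Big\|\int(D_zY)^*D_zY\Big\|,\ \ \Big\|\int D_zY(D_zY)^*\Big\|,\ \ \frac1n\int\|D_zY\|_{HS}^2\ \prec v\quad\Longrightarrow\quad\|Y-\mathbb EY\|^2\prec v.\tag{9}$$

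### B.2 Stability and localization

This subsection uses only (H1) and (H2).

**Lemma B.1.** *For $h\in H$ and tame $Z$:*

*(a) $\|G\|\prec1$.*

*(b) $\int Nh^2\prec\beta^2\|h\|^2$ and $\mathbb E[ZN(y)]\lesssim\beta^2$.*

*(c) $\mathbb E[Z\|r-b\|^2]+\mathbb E[Z\int r^2W^8]\lesssim\|b\|_2^2$.*

*Proof.* (a) Let $\hat\Sigma=\sum_ic_{x_i}\otimes c_{x_i}$. By (9), $\|\hat\Sigma\|\prec1$.

For $\tau\le1/2$, let $\Pi$ be the spectral projection of $I-\Sigma$ on $[0,\tau]$. By (H1), $\|\Pi c_x\|^2\le4\tau^{1/4}$. So (9) gives $\|\Pi(\hat\Sigma-\Sigma)\Pi\|^2\prec\tau^{1/4}$. For every $q$, the norm therefore exceeds $1/4$ with probability at most $((\Lambda q)^C\tau^{1/4})^q$.

Let $\tau$ now be the largest dyadic value $\le1/2$ for which the norm is at most $1/4$. Then $1/\tau$ has $L^q$ norm at most $(\Lambda q)^C$. Write $h=h_1+h_2$ with $h_1=\Pi h$. We have

$$\tau\|h_2\|^2\le\langle h,(I-\Sigma)h\rangle,\qquad\tfrac14\|h_1\|^2\le\langle h_1,\hat\Sigma h_1\rangle\le2\langle h,\hat\Sigma h\rangle+2\|\hat\Sigma\|\|h_2\|^2 .$$

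Since $\eta\le1$, it follows that $\|G\|\le\|(I-\Sigma+\hat\Sigma)^{-1}\|\le C(1+\|\hat\Sigma\|)/\tau$. Adding a point only decreases $G$.

(b) The operator $\int N(y)\,c_y\otimes c_y\,dy$ has mean at most $A\beta^2I$. It is a sum over the points of positive operators of trace at most $aA\beta^2$. Apply (9). The second bound follows from the Mecke formula.

(c) Choose $h_0=-\sum y_ic_{x_i}$ so that $r_0=b+h_0$ satisfies $r_0(x_i)=\eta(x_i)y_i$. By (H2), $\|h_0\|^2\le A\sum_ib(x_i)^2W_i$, where $W_i$ is $W(x_i)$ computed without $x_i$.

By (6), $r_0=r_B[b-c(1_Br_0)]$. So $r=r_0+Gc(1_Br_0)$, and

$$\|r-b\|^2\prec\|b\|_2^2+\sum_ib(x_i)^2W_i .$$

The Mecke formula gives the first bound. For the second, write $r=b+(r-b)$ and use (8) and (b). ∎

A prime will mark a quantity computed from $X'$. The bounds (b) and (c) remain valid, uniformly in $s$, when some of the factors $Z,W,N$ are primed. Indeed $(X,X')$ is a function of one marked Poisson process, and the Mecke formula adds the point to one or both of them.

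For a function $\chi$, let $[\chi]$ be the norm of the operator $T$ on $H$ defined by $\langle c_x,Tc_z\rangle=(\chi(x)-\chi(z))c(x,z)$. This seminorm does not increase when $\Omega$ is restricted.

**Lemma B.2 (Localization).** *If $B_1\subset B$ and the bounded function $\chi$ vanishes on $B\setminus B_1$, then*

$$\mathbb E\|\chi\,r_B[b]-r_{B_1}[\chi b]\|_2^2\lesssim[\chi]^2\|b\|_2^2 .$$

*Proof.* We have $\chi c_z=\chi(z)c_z+Tc_z$. Multiplying (6) by $\chi$ shows that $\chi r$ solves (6) on $B_1$, with coefficients $\chi(x_i)\alpha_i$ and source $\chi b+T(r-b)$. So the difference equals $G_{B_1}T(r-b)$. Apply Lemma B.1. ∎

### B.3 Fluctuations

We now assume (H1)–(H4), and normalize $\|b\|_2=1$. By (H4), (8) and Lemma B.1(b),

$$\int|h_1h_2h_3h_4|\,W^8\prec\beta\prod_j\|h_j\| .\tag{10}$$

Call a random function $\psi$ on $B$ *$v$-small* if $\sup_y\mathbb E\psi(y)^2\lesssim v$ and $\int_B\psi^2h^2\prec v\|h\|^2$. By Lemma B.1(c), this implies

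$$\mathbb E\int_B\psi^2\varphi^2\lesssim v\qquad\text{for }\varphi\in\mathcal R:=\{b,\ r,\ cr,\ \gamma r\},\tag{11}$$

and the same holds for $\psi'$. For bounded $\psi$ we have the criterion

$$\int_B(D_z\psi(y))^2dz\prec v\ \text{ and }\ \int_B(D_z\psi)^2h^2\prec v\|h\|^2\quad\Longrightarrow\quad\psi-\mathbb E\psi\text{ is }v\text{-small}.\tag{12}$$

To see this, use the Poincaré inequality, and apply (9) to the operator $Y:h\mapsto\psi h$ from $H$ to $L^2(B)$. The adjoint term is controlled by $\|(D_zY)^*\varphi\|\le\|\varphi D_z\psi\|_2$.

Put $w=u-1$ and $e=(\alpha-r)1_B$. Then (6) reads

$$r+ce=b-\Xi,\qquad\Xi=\sum_i\alpha_ic_{x_i}-\int_Bc_z\,\alpha(z)\,dz,\qquad\mathbb E\,\Xi=0 .\tag{13}$$

**Lemma B.3.** *The function $w$ is $\beta$-small. Moreover $\mathbb E\|e\|_2^2\lesssim\beta$, $\ \|\mathbb Er-b\|\lesssim\beta^{1/2}$ and $\|\mathbb EG-I\|\lesssim\beta^{1/2}$.*

*Proof.* We have $D_zu(y)=-\hat g_z(y)^2=-g_y(z)^2/u(z)$. By (10) and (12), $u-\bar u$ is $\beta$-small, where $\bar u=\mathbb Eu$. Also $\bar u+1/\bar u\lesssim1$. Since $u\prec1$, Lemma B.1(b) and (8) give $\mathbb E(1/u-1/\bar u)^2\lesssim\beta$.

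Let $F=(I-\Sigma+\int_Bc_z\otimes c_z/\bar u(z)\,dz)^{-1}$, so that $\|F\|\lesssim1$. The mean of (6) with source $c_y$ is

$$F^{-1}\mathbb Eg_y=c_y-c\,\mathbb E\big[1_B\,g_y\,(1/u-1/\bar u)\big].$$

By Cauchy–Schwarz, $\bar u(y)=\eta(y)+\langle c_y,Fc_y\rangle+O(\beta^{1/2})$. We now use (H3) and $\langle c_y,\Sigma c_y\rangle\le1/2$.

- If $s=\sup_B\bar u\ge1$, then $F\preceq(I-\Sigma+\Sigma/s)^{-1}\preceq I+(s-1)\Sigma$. Hence $s\le1+(s-1)/2+O(\beta^{1/2})$.
- If $s=\inf_B\bar u\le1$, then $F\succeq(I-\Sigma+\Sigma/s)^{-1}\succeq sI+s(1-s)(I-\Sigma)$. Hence $s\ge s+s(1-s)/2-O(\beta^{1/2})$.

Since $1/\bar u\lesssim1$, these give $|\bar u-1|\lesssim\beta^{1/2}$. So $w$ is $\beta$-small.

Because $w\prec1$, Lemma B.1(b) shows that $wW^4$ is also $\beta$-small. On $B$ we have $e=-rw/u$, so (11) bounds $e$. The last two claims follow from the mean of (13). ∎

For a kernel $k$, write $k[\varphi_1,\varphi_2]=\iint_{B\times B}\varphi_1(x)k(x,z)\varphi_2(z)$.

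**Lemma B.4.** *For $j=1,2,3$ let $k_j(x,z)=\langle c_x,T_jG_jc_z\rangle$, where $T_j$ is a deterministic contraction and $G_j\in\{I,G,G'\}$. Let $k_j^0$ be the same kernel with $G_j=I$. Then:*

*(a) The integral operator $k_1k_2k_3$ has norm $\prec\beta^{1/2}$.*

*(b) For $\varphi_1,\varphi_2\in\mathcal R$, $\ \mathbb E\big|(k_1k_2k_3-k_1^0k_2^0k_3^0)[\varphi_1,\varphi_2]\big|\lesssim\beta^{5/8}$.*

*Proof.* (a) Each row and column of $k_j$ has $H$-norm $\prec1$. Apply Hölder's inequality with exponents $4,4,2$, and then Schur's test.

(b) The rows and columns of $k_j-k_j^0$ have the form $k_z=S_1(G-I)S_2c_z$, possibly primed, with deterministic contractions $S_1,S_2$. We show that $\psi(z)=\int k_z^4$ is $\beta^3$-small. With $f=GS_2c_z$, equation (7) gives

$$D_xk_z=-\mu\,S_1\hat g_x,\qquad\mu=\frac{f(x)}{\sqrt{u(x)}}=(S_2^*\hat g_x)(z),\qquad\mu\prec1 .$$

*Fluctuation of $\psi$.* Expanding the fourth power gives

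$$|D_x\psi(z)|\prec|\mu|\,\Big|\int k_z^3\,S_1\hat g_x\Big|+\beta\mu^2 .$$

The functional $h\mapsto\int k_z^3\,S_1Gh$ has norm $\prec\beta$. So the integral equals $\beta f_1(x)/\sqrt{u(x)}$ for some $f_1\in H$ with $\|f_1\|\prec1$. We obtain two bounds:

$$|D_x\psi(z)|\prec\beta\,|f(x)|\,\big(|f(x)|+|f_1(x)|\big)W(x),\qquad|D_x\psi(z)|\prec\beta\,|(S_2^*\hat g_x)(z)| .$$

By (10) and (12), $\psi-\mathbb E\psi$ is $\beta^3$-small.

*Mean of $\psi$.* By Lemma B.3, $\int(\mathbb Ek_z)^4\lesssim\beta^3$. The scalar case $q=4$ of Lemma A.1 gives

$$\mathbb E\int(k_z-\mathbb Ek_z)^4\le C\,\mathbb E\int_B\|D_xk_z\|_4^4\,dx+C\,\mathbb E\Big\|\int_B(D_xk_z)^2dx\Big\|_2^2 .$$

The first term is $O(\beta^2)$ by (10). For the second, define $J:L^2\to H\otimes H$ by $J\varphi=\int c_x\otimes c_x\,\varphi(x)\,dx$. Then $J^*J$ has kernel $c^2$ and norm at most $\bar\gamma$. Also

$$\int_B(D_xk_z)^2dx=J^*(S_1G)^{\otimes2}J\varphi,\qquad\varphi=1_B\,f^2/u^2\le A^2f^2(1+N^{1/2}).$$

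By (H4) and Lemma B.1(b), the squared $L^2$ norm of this function is

$$\prec\iint\varphi(x)c(x,y)^2\varphi(y)\prec\iint f(x)^2c(x,y)^2f(y)^2+\int f^4N\prec\beta^{3/2}.$$

Thus $\mathbb E\psi\lesssim\beta^{3/2}$, and $\psi$ is $\beta^3$-small.

*Conclusion.* Replace the three factors one at a time. By Hölder's inequality, each resulting kernel has absolute row and column integrals $\prec\psi^{1/4}\beta^{1/4}$, for functions $\psi$ of the above form. Since $2|\varphi_1(x)\varphi_2(z)|\le\varphi_1(x)^2+\varphi_2(z)^2$, it remains to note that by (11),

$$\mathbb E\Big[Z\int_B\varphi^2\psi^{1/4}\Big]\le\Big(\mathbb E\int_B\varphi^2\psi^2\Big)^{1/8}\big(\mathbb E[Z^{8/7}\|\varphi\|_2^2]\big)^{7/8}\lesssim\beta^{3/8}.\qquad∎$$

### B.4 The expansion

Define

$$\mathcal D_B(b)=\mathbb E\|r\|_2^2-\mathbb E\int_B\gamma r^2-\|b\|_2^2,\qquad\mathcal Q_B(b)=2\,c^3[cb,b]+3\,(c_2c^2)[b,b].$$

The local replica prediction amounts to $\mathcal D_B=0$.

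**Proposition B.5.** *Under (H1)–(H4),*

$$|\mathcal D_B(b)-\mathcal Q_B(b)|\le\big(C\bar\gamma\|c^3\|+\Lambda^C\beta^{5/8}\big)\|b\|_2^2 .$$

*Proof.* By Lemma B.1(c) and density, we may take $b$ bounded. The integrability conditions of Appendix A then hold, because $\|G\|\le\|(I-\Sigma)^{-1}\|$ and $W$ has eight moments.

We will use two observations. First, on $B$ the functions $\alpha/u$ and $\alpha/u'$ differ from $r$ by at most $2A^2|r|(|w|+|w'|)\max(W,W')^2$. This has mean square norm $O(\beta)$. By Lemma B.4(a), replacing them by $r$ in a form $(k_1k_2k_3)[\cdot,\cdot]$ costs $O(\beta)$.

Second, $e=-rw-ew$ on $B$. With $\bar w=\mathbb Ew$, Lemma B.3 and (11) give, for $\varphi\in\mathcal R$,

$$-\mathbb E(\varphi,e)=\int_B\bar w\,\mathbb E[\varphi r]+\int_B\operatorname{Cov}(\varphi r,u)+O(\beta).\tag{14}$$

*Step 1: the mean of $w$.* The covariance formula and (7) give

$$\operatorname{Cov}(r(x),u(x))=\int_0^1\mathbb E\int_Bg(x,z)\,g'(x,z)^2\,\frac{\alpha(z)}{u'(z)}\,dz\,ds .$$

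Take $c_y$ as the source and as $\varphi$; it has $L^2$ norm at most one. By (13), (14) and Lemma B.4,

$$\mathbb Eg(y,y)-c(y,y)=\int_B\bar w\,c_y\,\mathbb Eg_y+c^3[c_y,\mathbb Eg_y]+O(\beta^{5/8}).$$

By Lemma B.3 we can replace $\mathbb Eg_y$ by $c_y$, at cost $O(\beta)$. Then (H3) yields

$$\sup_B|\bar w|\le2\bar\gamma\|c^3\|+O(\beta^{5/8}).\tag{15}$$

*Step 2: the second moment.* Square (13) and apply the Skorokhod isometry. This gives

$$\mathbb E\|r+ce\|_2^2=\|b\|_2^2+\mathbb E\int_B\gamma\alpha^2+I_0,\qquad I_0=\mathbb E\iint_{B\times B}c_2(x,z)\,D_x\alpha(z)\,D_z\alpha(x).$$

Since $\alpha=r+e$ on $B$,

$$\mathcal D_B(b)=I_0-2\,\mathbb E(cr-\gamma r,e)+O(\beta).\tag{16}$$

*Step 3: the term $I_0$.* Let $a_x=\alpha^{+z}(x)$ and $a_z=\alpha^{+x}(z)$ be the coefficients of $x$ and $z$ when both are added, and write $g=g(x,z)$. The new residual is $r-a_xg_x-a_zg_z$. So

$$\alpha(x)=a_x+\frac{g\,a_z}{u(x)},\qquad\alpha(z)=a_z+\frac{g\,a_x}{u(z)},\qquad D_x\alpha(z)\,D_z\alpha(x)=\frac{g^2a_xa_z}{u(x)u(z)} .$$

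Since $g^2\le u(x)u(z)$,

$$|a_xa_z-\alpha(x)\alpha(z)|\le2|g|\Big(\frac{a_x^2}{u(z)}+\frac{a_z^2}{u(x)}\Big).$$

By (7) and (8), $|a_x|\prec(|r(x)|+|r(z)|)\,W(z)\max(W(x),V(x,z))$. Replacing $a_xa_z$ by $\alpha(x)\alpha(z)$ therefore changes the double integral by

$$\prec\iint r(x)^2W(x)^4\,|c_2|\,|g|^3\,\big(W(z)^8+V(x,z)^8\big)\prec\beta\int r^2W^4,$$

where we used (10) and (H2). What remains is $(c_2g^2)[\alpha/u,\alpha/u]$. The kernel $c_2$ has the form required in Lemma B.4, with the contraction $\int_\Omega c_y\otimes c_y\,dy$. Thus

$$I_0=\mathbb E\,(c_2c^2)[r,r]+O(\beta^{5/8}).$$

*Step 4: the cross term.* Apply (14) with $\varphi=cr-\gamma r$. By (7),

$$D_z(\varphi r)\,D_zu'=\frac{\alpha(z)}{u'(z)}\,(g_z')^2\big[g_z\,(cr-2\gamma r)+r\,(cg_z)\big]-\frac{\alpha(z)^2}{u'(z)}\,(g_z')^2\,g_z\,(cg_z-\gamma g_z).$$

The last term contributes $O(\beta)$, by (10). Lemma B.4 applies to the others, so

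$$\int_B\operatorname{Cov}(\varphi r,u)=\mathbb E\,c^3[cr-2\gamma r,r]+\mathbb E\,(c_2c^2)[r,r]+O(\beta^{5/8}).$$

*Step 5: conclusion.* Combining these steps,

$$|\mathcal D_B(b)-\mathbb E\mathcal Q_B(r)|\le C\bar\gamma\|c^3\|\,\mathbb E\|r\|_2^2+O(\beta^{5/8}).$$

Since $0\preceq c_2\preceq c$, the Schur product theorem gives $\|c_2c^2\|\le\|c^3\|\lesssim\beta^{1/2}$. So $\mathcal D_B(b)=O(\beta^{1/2})$, and hence $\mathbb E\|r\|_2^2\le1+2\bar\gamma+O(\beta^{1/2})$. With Lemma B.3 this gives $\mathbb E\|r-b\|_2^2\le2\bar\gamma+O(\beta^{1/2})$.

Now expand $\mathbb E\mathcal Q_B(r)$ around $b$. The linear terms involve $\mathbb Er-b$ and are $O(\beta)$. The quadratic term is at most $10\bar\gamma\|c^3\|+O(\beta)$. ∎

## C The hypotheses for Matérn kernels

From now on $C$ and $O(\cdot)$ depend only on $\theta$, and $d$ is large. Constants $C_M$ may depend on the whole model, but not on $P$ or on the accuracy $\delta$ introduced below.

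Take $\nu=Pp\,dx$ and $\eta=1-t$. Let $c$ be the reproducing kernel of the norm

$$\|h\|^2=\|\sqrt\kappa\,h\|_K^2+\int h^2d\nu .$$

### C.1 Flat space

Freeze the coefficients at a point $x_0$. On the tangent space this gives the measure $\nu_0=Pp(x_0)\,dx$ and the norm

$$\|h\|_0^2=\int\big(\kappa(x_0)|\xi|^m/k_0+Pp(x_0)\big)|\hat h|^2d\xi .$$

Dilate so that $\nu_0$ becomes Lebesgue measure. By (2), the reproducing kernel $c_0$ then has Fourier transform (4), with $t=t(x_0)$. Let $\omega_d$ be the volume of the unit ball. Beta integrals give

$$c_0(0)=t,\qquad\int c_0^2=\frac{t\theta}m,\qquad v:=\omega_d\varrho^d=t\,\frac{\sin(\pi\theta/m)}{\pi d/m}\sim\frac{t\theta}d .\tag{17}$$

**Lemma C.1.** *Let $\beta=(16/27)^{d/2}$.*

*(a) The kernel $c_0$ satisfies (H4) with $A=2$.*

*(b) If $t\ge1/2$, it satisfies (H2) with $\eta=0$ and $A=d^C$.*

*(c) The number $Q$ in (5) satisfies $Q/(t^2\Delta_d)\to1$ as $d\to\infty$, and this ratio does not depend on $t$.*

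*Proof.* (a) We use two cases of the sharp Hausdorff–Young and Young inequalities [Bec75]:

$$\|h\|_4^4\le\Big(\frac{16}{27}\Big)^{d/2}\|\hat h\|_{4/3}^4,\qquad\iint f_1(x)f_2(x-z)f_3(z)\le\Big(\frac34\Big)^{d/2}\prod_j\|f_j\|_{3/2}.$$

Let $\int|\hat h|^2/\Phi\le1$. Hölder's inequality gives $\|\hat h\|_{4/3}^4\le\int\Phi^2\le1$, so $\int h^4\le\beta$. Then $\|h\|_3^3\le\|h\|_2\|h\|_4^2\le\beta^{1/2}$, and the same holds for $c_0$. The double integral in (H4) is thus at most $(3/4)^{d/2}\|h\|_3^4\|c_0\|_3^2\le\beta^{3/2}$.

(b) We compare $c_0$ with compactly supported positive definite functions, in the spirit of [Bal92]. Let $\Gamma$ be the convolution square of $(1-4|x|^2)_+^{j}$, with $j=\lceil\theta\rceil$, normalized by $\Gamma(0)=1$. It is supported in the unit ball, and $0\le\hat\Gamma\le\omega_d$.

The bump $(1-4|x|^2)_+^{j}$ has partial derivatives of order $j$ bounded by $C$. It is at least $d^{-j}$ on a quarter of its support. By Plancherel's theorem, $\int|\xi|^\theta\hat\Gamma\le d^C$.

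Put $\Gamma_*(x)=\int_0^1\Gamma(4x/s)\,\theta s^{\theta-1}ds$. Then

$$\hat\Gamma_*(\xi)\le\min\Big\{1,\ \frac{\theta4^\theta\int|\xi'|^\theta\hat\Gamma(\xi')\,d\xi'}{d\,\omega_d\,|\xi|^m}\Big\}\le d^C\Phi(\xi),$$

because $\omega_d\varrho^m=v\varrho^\theta\ge1/(Cd)$ when $t\ge1/2$. So $c_0\succeq d^{-C}\Gamma_*$.

In the Gram matrix of $\Gamma(4\,\cdot/s)$, the point $x_i$ decouples from the others whenever $s\le4\min_{k\ne i}|x_i-x_k|$. Integrating over $s$ gives the inequality in (H2), with $V(x,z)=(4|x-z|)^{-\theta}1_{\{4|x-z|\le1\}}$. Finally, for $d\ge16\theta$,

$$\int V^8=\frac{\omega_d4^{-d}\,d}{d-8\theta}\le2\cdot2^{-d}\le2\beta^2 .$$

(c) Parametrize triples with $\xi_1+\xi_2+\xi_3=0$ by their lengths $l_j$. Let $S$ be the area of the triangle they form. The measure $d\xi_1d\xi_2$ becomes

$$d(d-1)\,\omega_d\omega_{d-1}\,(2S)^{d-3}\prod_jl_j\,dl_j .$$

We have $2S\le\frac{\sqrt3}2(l_1l_2l_3)^{2/3}$, with equality for equilateral triangles. Put $l_j=\varrho e^{y_j/d}$. For fixed $y$, the ratio of the two sides is $1-O(d^{-2})$.

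Also $\Phi=(1+e^{ym/d})^{-1}\le\min(1,e^{-y})$, and $\omega_{d-1}/\omega_d\sim\sqrt{d/2\pi}$. By dominated convergence,

$$(\Phi*\Phi*\Phi)(0)\sim\frac{v^2}{\sqrt{2\pi d}}\Big(\frac{\sqrt3}2\Big)^{d-3}\Big(\int_{\mathbb R}\frac{e^{2y/3}}{1+e^y}dy\Big)^3=\frac{v^2}{\sqrt{2\pi d}}\Big(\frac34\Big)^{d/2}\Big(\frac{4\pi}3\Big)^3 .$$

Replacing one $\Phi$ by $\Phi^2$ multiplies one of the three integrals by $1/3$. So $Q$ is asymptotic to three times this value. Now use (17). ∎

For the remaining estimates we take $1/\varrho$ as the unit of length, so that $\Phi=(1+|\xi|^m)^{-1}$. Minkowski's inequality gives

$$\Phi(\xi+\tau)\ge(1+|\tau|)^{-m}\,\Phi(\xi).\tag{18}$$

Let $\Psi$ be any of the multipliers $\Phi$, $\Phi*\Phi*\Phi$ and $\Phi^2*\Phi*\Phi$. It is radially decreasing, and by (18) it satisfies $\Psi(\xi)\ge(1-m|\xi|)\Psi(0)$. Let $\mathcal Q^0_B$ be the form $\mathcal Q_B$ built from $c_0$ and $\nu_0$. For $b$ supported in $B$, it follows that

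$$|\mathcal Q_B^0(b)|\le Q\|b\|_2^2,\qquad\mathcal Q_B^0(b)\ge Q\big(\|b\|_2^2-2m\|b\|_2\|\nabla b\|_2\big).\tag{19}$$

The first bound also holds with marks, because the form only involves the average of $b$ over the mark.

### C.2 The manifold

Near $x_0$, we use the orthogonal projection on the tangent space as coordinates.

**Lemma C.2.** *For large $P$, (H1) holds on $M$, and $[\zeta]\le C_\zeta P^{-1/d}$ for every smooth function $\zeta$. For $0<\delta<1/2$, every $x_0$ is the center of a coordinate cube $U$, independent of $P$, on which the following hold for large $P$.*

*(a) $(1-\delta)c_0\preceq c\preceq(1+\delta)c_0$. The ratios $d\nu/d\nu_0$, $\kappa/\kappa(x_0)$ and $t/t(x_0)$ are within $\delta$ of one.*

*(b) For a coordinate $x^k$ in the units of (18), and $e_\tau=e^{2\pi i\tau x^k}$,*

$$[e_\tau]\le\min\{C_M|\tau|,\ C(m|\tau|+\delta)\}\,(1+|\tau|)^{m+2}.$$

*Proof.* We use standard pseudodifferential calculus [Tay81]. Near the diagonal in a chart, the ambient distance equals $|E(x,y)(x-y)|$ for a smooth invertible matrix $E$. Fourier inversion then shows that $K$ is an elliptic operator of order $-m$ on $M$, with principal symbol $k_0|\xi|^{-m}$. It is positive and injective. With $\hbar=P^{-1/d}$,

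$$\|h\|^2=\hbar^{-d}\Big(\hbar^m\int h\,Lh\,dx+\int h^2p\,dx\Big),\qquad L=\sqrt{\kappa_1}\,K^{-1}\sqrt{\kappa_1}.\tag{20}$$

The operator $L$ is elliptic of order $m$ and independent of $P$. By Sobolev interpolation, an operator of order $m-1$ put in place of $L$ gives a bilinear form of norm at most a constant times $\hbar$ on $H$.

*Cutoffs.* Let $\zeta$ be smooth and real, and let $\zeta^*$ be the adjoint in $H$ of multiplication by $\zeta$. Then $\zeta^*c_z=\zeta(z)c_z$. The commutator of $\zeta$ and $L$ has order $m-1$, so

$$[\zeta]=\|\zeta-\zeta^*\|\le C_\zeta\hbar .$$

If $\sum_j\zeta_j^2=1$, it follows that $\sum_j\zeta_j^*\zeta_j$ and $\sum_j\zeta_j\zeta_j^*$ are $I+o(1)$. In particular $\|\zeta_j\|\le1+o(1)$. The same argument applies in flat space.

*(a)* Fix $\delta'>0$. On a small neighbourhood $U'$ of $x_0$, the principal symbol and the density are close to their frozen values. Gårding's inequality bounds the difference of the two forms by $\delta'\|h\|_0^2$ plus a term of order $m-1$. So for $h$ supported in $U'$,

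$$\big|\|h\|^2-\|h\|_0^2\big|\le(\delta'+o(1))\|h\|_0^2 .$$

Take $U\Subset U'$, and a cutoff $\zeta_1$ as above that is supported in $U'$ and equal to one on $U$. Multiplication by $\zeta_1$ turns an extension from $U$ to $M$ into an extension to $\mathbb R^d$, and conversely. It increases the squared norm by a factor of at most $1+O(\delta')+o(1)$.

The norm of a restricted kernel is the minimal norm of an extension, and ordering of norms is equivalent to the reverse ordering of kernels. This proves (a), for small $\delta'$.

*(b)* By (18), in flat space $e_\tau$ has multiplier norm at most $(1+|\tau|)^{m/2}$. Its seminorm there is at most

$$\sup_\xi\frac{|\Phi(\xi+\tau)-\Phi(\xi)|}{\sqrt{\Phi(\xi+\tau)\Phi(\xi)}}\le m|\tau|(1+|\tau|)^m .$$

Writing $c=c_0+(c-c_0)$ and using (a) gives the second bound.

For the first bound, note that $x^k$ extends to $M$ as an affine function of the ambient coordinates. In the present units $\|x^k-(x^k)^*\|\le C_M$. Leibniz's rule and interpolation give $\|e_\tau\|\le C_M(1+|\tau|)^{m/2+1}$ on $H$. Now use

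$$e_\tau-e_{-\tau}^*=2\pi i\tau\int_0^1e_{-(1-s)\tau}^*\,\big(x^k-(x^k)^*\big)\,e_{s\tau}\,ds .$$

*(H1).* By (a) and compactness, $c(x,x)\le2$ on $M$ for all $\hbar$ below some $\hbar_0$. Put $\mathcal N=\|h\|^2-(1-\tau)\|h\|_2^2$. Replacing $\hbar$ by $\hbar\tau^{-1/m}$ turns (20) into $\tau^{-\theta/m}\mathcal N$.

If $\hbar\tau^{-1/m}\le\hbar_0$, this gives $h(x)^2\le2\tau^{-\theta/m}\mathcal N$. Otherwise

$$h(x)^2\le C_M\int h\,Lh\le C_M\hbar^{-\theta}\mathcal N\le C_M\tau^{-\theta/m}\mathcal N,$$

and $\tau\le(\hbar/\hbar_0)^m\to0$. Since $\theta/m\le1/2$, both cases give (H1) for large $P$. ∎

Take $\delta$ small, depending on $d$. Then **on $\Omega=U$, hypotheses (H1)–(H4) hold with $\beta=(16/27)^{d/2}$, $A=d^C$ and $a=2t(x_0)$.** We check them in turn.

- (H1) passes to restrictions, by taking minimal extensions.
- (H2) and (H4) follow from Lemmas C.1 and C.2(a). If $t(x_0)<1/2$, then $\eta\ge1/3$ on $U$, and (H2) holds with $V=0$.
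- For (H3), Lemma C.2(a) shows that $c_x-(c_0)_x$ has flat norm at most $\delta$ on $U$. So it is $O(\delta)$ both uniformly and in $L^2(U)$. Now use (17).

The last argument also shows that $\bar\gamma\le\theta/m+O(\delta)$. Moreover, on compact subsets of $U$ and for large $P$, the kernels $c$ and $c_2$ are uniformly within $O(\delta)$ of their flat versions. The Schur product theorem gives $\|c^3\|\le Q$ on $U$.

Finally, cover $M$ by finitely many such cubes $U_j$, with centers $y_j$. Choose $\zeta_j\in C_c^\infty(U_j)$ with $\sum_j\zeta_j^2=1$. Apply (H2) on $U_j$ with each coefficient multiplied by $\zeta_j(x_i)$, and sum over $j$, using $\sum_j\zeta_j\zeta_j^*=I+o(1)$. This proves (H2) on $M$, with $V=\max_jV_j$, $\beta=1$ and $A$ independent of $P$. So Lemmas B.1 and B.2 hold on $M$, with $\Lambda$ of order $\log P$.

## D Test error proofs

### D.1 Proof of Theorem 3.1

We let $P\to\infty$ and then $\delta\to0$. The symbol $o(1)$ refers to the first limit.

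*Step 1: reduction to a Poisson sample.* Put

$$b=\frac{f^*-\bar f}{\sqrt\kappa},\qquad r=\frac{f^*-f_P}{\sqrt\kappa}.$$

The optimality conditions for $\bar f$ and $f_P$ are

$$\bar f=\int K(\cdot,z)\frac{b(z)}{\sqrt{\kappa(z)}}\,d\nu(z),\qquad f_P=\sum_i\frac{\alpha_iK(\cdot,x_i)}{\sqrt{\kappa(x_i)}},\qquad r(x_i)=\eta(x_i)\alpha_i .$$

They give $\langle r-b,h\rangle=(r,h)-\sum_i\alpha_ih(x_i)$ for all $h\in H$. That is, $r=r_M[b]$.

Let $\mathcal E=\int\kappa_1r^2d\nu$. Let $\mathcal E_k$ be its mean for a sample of $k$ points, and let $\pi_k$ be the Poisson weights with mean $P$. By (7), $\int|D_z\mathcal E|\,d\nu(z)\prec C_M\int r^2W^2$. Lemma B.1 then gives, for large $P$,

$$\sum_k\pi_k|\mathcal E_{k+1}-\mathcal E_k|\le\frac{(\log P)^C}P\|b\|_2^2 .$$

By log-concavity, $\sum_{j>k}\pi_j\le C\sqrt P\,\pi_k$ for $k\ge P$, and $\sum_{j\le k}\pi_j\le C\sqrt P\,\pi_k$ for $k<P$. Telescoping gives $\sum_k\pi_k|\mathcal E_k-\mathcal E_P|=o(1)\|b\|_2^2$, uniformly in $b$. So we may use a Poisson sample.

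*Step 2: reduction to one cube.* By Lemma B.2 on $M$,

$$\mathbb E\|\zeta_jr-r_{U_j}[\zeta_jb]\|_2^2\le P^{-2/d}(\log P)^C\|b\|_2^2 .$$

The restriction of $r_{U_j}$ to $U_j$ is the residual for $\Omega=U_j$. Computing $\mathcal D_{U_j}$ in that space and using (17),

$$\big(1-t(y_j)\theta/m+O(\delta)\big)\,\mathbb E\|\zeta_jr\|_2^2=\|\zeta_jb\|_2^2+\mathcal D_{U_j}(\zeta_jb)+o(1)\|b\|_2^2 .\tag{21}$$

Up to factors $1+O(\delta)$,

$$P\varepsilon_t=\sum_j\kappa(y_j)\,\mathbb E\|\zeta_jr\|_2^2,\qquad P\varepsilon_L=\sum_j\frac{\kappa(y_j)\|\zeta_jb\|_2^2}{1-t(y_j)\theta/m}.\tag{22}$$

It remains to estimate $\mathcal D_U(b_U)$ for one cube $U=U_j$, with $b_U=\zeta_jb$.

*Step 3: bisection.* We combine a quadratic partition of unity, as in the IMS localization formula, with the two-block recursion used for spectral gaps of spin systems [Mar99]. Lengths are in the units of (18). Put $R_0=e^{d^2}$.

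Fix a function $\vartheta$ of Gevrey class 2, equal to $\pi/2$ on $[-1/3,1/3]$ and supported in $[-2/3,2/3]$. The Fourier transforms of $\sin\vartheta$ and $\cos\vartheta-1$ are then at most $Ce^{-\sqrt{|\tau|}/C}$.

Let $B\subset U$ be a box, with a source $b_B$ supported in it. Suppose its longest side is $x^k\in[l,l+R]$, with $R\ge R_0$. Let $B_1$ and $B_2$ be its first and last two thirds in that direction. Set

$$\chi_1=\sin\vartheta\Big(\frac{x^k-l}R\Big),\qquad\chi_2=\cos\vartheta\Big(\frac{x^k-l}R\Big),\qquad b_{B_i}=\chi_ib_B .$$

Then $\chi_1^2+\chi_2^2=1$, and $\chi_i$ vanishes on $B\setminus B_i$. Fourier inversion and Lemma C.2(b) give

$$[\chi_i]\le\iota(R):=\frac{d^{Cd}}R+C_M\sqrt{\delta/R},$$

which is at most one for small $\delta$. By (17), $a\nu(B)\le Cd(2R)^d$. So $\Lambda\le d^C\log R$ for this box. Lemmas B.1 and B.2 now give

$$\big|\mathcal D_B(b_B)-\mathcal D_{B_1}(b_{B_1})-\mathcal D_{B_2}(b_{B_2})\big|\le(d\log R)^C\,\iota(R)\,\|b_B\|_2^2 .$$

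Start from $U$, and repeat until all sides are less than $R_0$. Each cut preserves the sum of the squared norms of the sources. Along any branch, at most $d$ cuts have $R$ in a given interval $[(3/2)^iR_0,(3/2)^{i+1}R_0)$. The errors therefore form a convergent series. Summing over the final boxes,

$$\Big|\mathcal D_U(b_U)-\sum_B\mathcal D_B(b_B)\Big|\le\big(e^{-d}+C_M\sqrt\delta\big)\|b_U\|_2^2 .$$

*Step 4: the final boxes.* On each of them $\Lambda\le d^C$. The error factor in Proposition B.5 is therefore at most

$$C\,\frac Qd+d^C\Big(\frac{16}{27}\Big)^{5d/16}.$$

Since $(16/27)^{5/16}<0.85<\sqrt3/2$, this is at most $o_d\Delta_d$.

For large $P$, the final boxes with a nonzero source lie in a fixed compact subset of $U$. They have $\nu(B)\le C_M$. The uniform comparison of kernels in Appendix C then gives $|\mathcal Q_B(b_B)-\mathcal Q_B^0(b_B)|\le C_M\delta\|b_B\|_2^2$. Hence

$$\Big|\mathcal D_U(b_U)-\sum_B\mathcal Q_B^0(b_B)\Big|\le\big(o_d\Delta_d+C_M\sqrt\delta\big)\|b_U\|_2^2 .\tag{23}$$

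Part (i) follows from (21)–(23), the first bound in (19), and Lemma C.1(c).

*Step 5: smooth targets.* Let $K_p$ be the kernel operator on $L^2(p)$. By ellipticity, $f^*=K_p\varphi$ with $\varphi$ smooth. The function $\varphi_P=P(f^*-\bar f)/\kappa$ solves $(\kappa/P+K_p)\varphi_P=K_p\varphi$. The operator $\kappa_1^{-1}K_p$ is positive and injective on $L^2(\kappa_1p)$, so the spectral theorem gives

$$P(f^*-\bar f)/\kappa\to\varphi\quad\text{in }L^2(p).\tag{24}$$

By part (i), both $\varepsilon_t$ and $\varepsilon_L$ are quadratic forms in $b$ comparable to $\int\kappa b^2p$. We may therefore replace $b$ by the fixed smooth function $\sqrt{\kappa_1}\,\varphi$. In the present units $\|\nabla b_U\|_2=o(1)\|b\|_2$.

At each cut,

$$|\nabla(\chi_1b_B)|^2+|\nabla(\chi_2b_B)|^2\le|\nabla b_B|^2+CR^{-2}b_B^2 .$$

Summing over the cuts gives $\sum_B\|\nabla b_B\|_2^2\le CdR_0^{-2}\|b_U\|_2^2+o(1)\|b\|_2^2$. The second bound in (19) and Cauchy–Schwarz yield

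$$\sum_B\mathcal Q_B^0(b_B)\ge Q\big(1-e^{-d}-O(\delta)\big)\|b_U\|_2^2-o(1)\|b\|_2^2 .$$

With (21)–(23) and Lemma C.1(c), this proves part (ii). ∎

### D.2 Proof of Corollary 4.1

Weyl's law [Tay81] states that, as $s\to0$, the number of $\lambda_\rho>s$ is asymptotic to the volume of $\{(x,\xi):k_0p(x)|\xi|^{-m}>s\}$. So the sum defining $\kappa_B$ is asymptotic to the $p$-average of the integral in (2), evaluated at $\kappa=\kappa_B$. Choose $x_*$ with $p(x_*)^{-\theta/m}=\int p^{1-\theta/m}dx$. Then

$$\kappa_B/\kappa(x_*)\to1,\qquad\gamma_B\to t(x_*)\theta/m .$$

Differentiating (2) gives $|d\log\kappa/d\log p|=t\theta/(m-t\theta)\le\theta/d$. So $\log\kappa$ and $t$ vary by at most $\varpi$ over $M$.

Put $T=PK_p/\kappa_B$, $\ r_1=f^*-\bar f$ and $r_2=(I+T)^{-1}f^*$. Then $\varepsilon_B=\|r_2\|_{L^2(p)}^2/(1-\gamma_B)$. The optimality condition for $\bar f$ gives

$$r_2-r_1=(I+T)^{-1}T\big((\kappa_B/\kappa-1)\,r_1\big).$$

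Thus $\|r_2-r_1\|\le(e^\varpi-1+o(1))\|r_1\|$ in $L^2(p)$. For $\varpi\le1/2$ we obtain $|\varepsilon_L/\varepsilon_B-1|\le C\varpi+o(1)$, uniformly in $f^*$. This proves (i) and the upper bound in (ii).

Now let $\lambda=0$, so that $\kappa_1\propto p^{-\theta/d}$. Take $f^*=K_p\varphi$ with $\varphi$ smooth. By (24) and its analogue for $r_2$,

$$\frac{\varepsilon_L}{\varepsilon_B}\to\frac{\int\kappa_1^2\varphi^2p}{\kappa_1(x_*)^2\int\varphi^2p}.$$

Concentrating $\varphi$ near the minimum or the maximum of $p$ brings this limit arbitrarily close to numbers $y_+\ge1\ge y_-$, with $y_+/y_-=e^{2\varpi}$. By Theorem 3.1, $\varepsilon_t/\varepsilon_L$ eventually lies in $[1+\Delta_d/2,\,1+2\Delta_d]$.

The first choice of $\varphi$ gives a relative error of at least $\Delta_d/3$. One of the two choices gives at least $\varpi/2-3\Delta_d$. The larger of these two numbers is at least $(\varpi+\Delta_d)/C$. ∎
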